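# An exact condition on the communication schedule for distributed estimation with ergodic regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely the agents may communicate in the distributed estimation algorithm of Lei and Chen, whose regressors are only required to have convergent time averages. The graphs are deterministic and cut-balanced, with weights bounded below and a connected limit graph. The regressors are predictable, and the noise is a martingale difference sequence with bounded conditional variances. Call a time window *identifying* if some group of agents connected during it has a nonsingular total limiting information matrix. For step-size $1/k$ and any given limiting matrices with nonsingular sum, the estimates are strongly consistent for all regressors with these limits if and only if there are disjoint identifying windows $[a_j,b_j]$ with
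$$\sum_j \frac1{1+\log(b_j/a_j)}=\infty .$$
Otherwise, some bounded deterministic regressors make the algorithm fail with probability one under Gaussian noise. In particular, it suffices to complete $c\sqrt{\log n}$ identifying windows by time $n$ for infinitely many $n$, and this statement is false for every smaller order. The test extends to step-sizes $k^{-\beta}$, $1/2<\beta\le1$, under prescribed rates of convergence of the time averages.

## 1. Introduction

An agent in a sensor network usually observes only part of an unknown parameter and learns the rest by averaging its estimate with those of its neighbors. Since transmissions are costly, one would like to know how rare the averaging can be.

Several sufficient conditions are available. Bianchi, Fort and Hachem [2] let the probability of a gossip step vanish polynomially. For constant observation matrices, Sahu, Jakovetić and Kar [3] obtain the optimal order of mean square error with $n^\delta$ transmissions, $\delta>1/2$. He, Xing, Wu and Johansson [4] treat nonstationary regressors by an event-triggered scheme with a decaying communication rate. In noise-free problems the timing may not matter at all. Cut-balanced averaging reaches consensus whenever the edges used infinitely often form a connected graph [5, 6], and Proskurnikov, Calafiore and Cao [7] extend this to common fixed points of time-invariant paracontractions.

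Lei and Chen [1] study $N$ agents with observations
$$Y_{i,k}=H_{i,k}\theta^*+v_{i,k},\qquad \theta^*\in\mathbb R^M. \tag{1}$$
Their regressors need not be independent or stationary. It is only required that $\frac1n\sum_{k\le n}H_{i,k}^TH_{i,k}$ converge to some $R_i$, with $\sum_iR_i$ nonsingular. Their graphs switch deterministically, and each persistent edge must recur within a fixed number $B$ of steps. In view of [5–7], one might expect $B$ to be an artifact of the proof. We ask exactly what this class of regressors requires of the schedule.

The answer is a series test, which is necessary and sufficient for each schedule and each collection of limits $R_i$. The bound $B$ can be weakened enormously, but in general it cannot be dropped. Suppose that three agents have $R_i$ equal to the three coordinate projections of $\mathbb R^3$, and that the three pairs take turns to average at the times $\lceil\exp(j^\kappa)\rceil$, $\kappa\ge1$. Then consistency is guaranteed if and only if $\kappa\le2$. To our knowledge, neither the test nor this obstruction has been found before.

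The mechanism is as follows. Between communications, the error of agent $i$ lies close to $\ker R_i$. Observations that are too weak to affect $R_i$ can rotate the error inside this kernel, so that two agents already agree whenever they meet. A rotation spread over logarithmic time $L$ costs a loss of norm of order about $1/L$, and these losses may be summable. Stationary regressors cannot produce the effect, because they annihilate $\ker R_i$.

Rotating a vector cheaply by many small steps is a known device for products of projections [8]. Series conditions on excitation windows are known for a single gradient algorithm [9]. We use the weighted quadratic comparison function of [6] and the averaging inequality for norms from [7]. A different failure, for diffusion least squares on a fixed graph, appears in [10].

Section 2 states the results. Section 3 removes the truncations and the noise, and Section 4 studies the remaining linear recursion on time windows. The main theorem is proved in Section 5. Section 6 gives an example and proves the corollaries, and Section 7 concludes.

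We use the following notation. The norm $\|\cdot\|$ is Euclidean or spectral, and $d(x,L)$ is the distance from $x$ to $L$. The weights at time $k\ge1$ are $W(k)=[\omega_{ij}(k)]$. The digraph $\mathcal G_k$ on $\mathcal V=\{1,\dots,N\}$ has edge set $\mathcal E_k=\{(j,i):\omega_{ij}(k)>0\}$, and $\mathcal N_i(k)=\{j:(j,i)\in\mathcal E_k\}$. We write $\Phi(m,k)=W(m)\cdots W(k)$. A *window* is a finite interval of integers $J=[a,b]$, and $\mathcal G_J$ is the union of the $\mathcal G_k$, $k\in J$. The limit graph $\mathcal G_\infty$ consists of the edges that occur infinitely often.

## 2. Distributed estimation algorithm

### 2.1. Assumptions

Fix positive semidefinite matrices $R_1,\dots,R_N$ and step-sizes $\gamma_k=k^{-\beta}$ with $1/2<\beta\le1$. Fix also a nonincreasing sequence $\epsilon_k\in(0,1]$ such that $\sqrt k\,\epsilon_k$ is nondecreasing for large $k$.

**C1** (a) Almost surely, for every $i$,
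$$Q_{i,n}\triangleq\sum_{k=1}^n(H_{i,k}^TH_{i,k}-R_i)=o(n^\beta\epsilon_n).$$

(b) There is a filtration $\{\mathcal F_k\}$ such that the initial estimates are $\mathcal F_0$-measurable, $H_{i,k}$ is $\mathcal F_{k-1}$-measurable, and $v_{i,k}$ is $\mathcal F_k$-measurable. Moreover, $E[v_{i,k}|\mathcal F_{k-1}]=0$ and $\sup_kE[\|v_{i,k}\|^2|\mathcal F_{k-1}]<\infty$ a.s.

**C2** The matrix $\sum_iR_i$ is positive definite.

**C3** (a) Each $W(k)$ is deterministic and row stochastic with positive diagonal, and every edge of $\mathcal G_k$ lies on a directed cycle of $\mathcal G_k$ (cut-balance).

(b) All positive weights are at least $\eta\in(0,1)$.

(c) $\mathcal G_\infty$ is strongly connected.

**Remark 1.** For $\beta=1$ and $\epsilon_k\equiv1$, C1(a) is the ergodicity condition of [1]. Condition C3(a) covers doubly stochastic weights, and also equal-neighbor weights on undirected graphs. It makes the weak and strong components of $\mathcal G_J$ coincide.

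In [1] each agent has its own filtration, whereas C1(b) uses a common one and takes the regressors to be predictable. Some restriction on the dependence between regressor and noise is unavoidable. If $N=M=1$ and $H_{1,k}=v_{1,k}$ are independent random signs, the estimates tend to $\theta^*+1$.

### 2.2. Identifying windows

A window $J$ is **identifying** if $\mathcal G_J$ has a component $S$ with $\sum_{i\in S}R_i$ positive definite. This property is preserved when $J$ is enlarged. Under C2 and C3 there are infinitely many disjoint identifying windows. Set
$$h_k=\epsilon_k/k,\qquad \ell(J)=\sum_{k\in J}h_k .$$
For $\epsilon_k\equiv1$ we have $0\le \ell([a,b])-\log(b/a)\le1$.

**C4** There are disjoint identifying windows $J_1,J_2,\dots$ such that
$$\sum_j\frac1{1+\ell(J_j)}=\infty .$$

Lemma 10 gives an equivalent series that involves no choice of windows.

### 2.3. Algorithm

Starting from $\sigma_{i,1}=0$ and any $\theta_{i,1}$, the algorithm of [1] is
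$$\hat\sigma_{i,k}=\max_{j\in\mathcal N_i(k)}\sigma_{j,k},\tag{2}$$
$$\theta'_{i,k+1}=\Big(\sum_j\omega_{ij}(k)\theta_{j,k}I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+\gamma_kH_{i,k}^T(Y_{i,k}-H_{i,k}\theta_{i,k})\Big)I_{[\sigma_{i,k}=\hat\sigma_{i,k}]},\tag{3}$$
$$\theta_{i,k+1}=\theta'_{i,k+1}I_{[\|\theta'_{i,k+1}\|\le\hat\sigma_{i,k}]},\qquad \sigma_{i,k+1}=\hat\sigma_{i,k}+I_{[\|\theta'_{i,k+1}\|>\hat\sigma_{i,k}]}.\tag{4}$$

### 2.4. Convergence theorem

**Theorem 2.** *Assume C2 and C3.*

i) *If C1 holds, then almost surely the truncation numbers $\sigma_{i,k}$ are bounded, and there is a finite random number $\rho\ge0$ such that*
$$\|\theta_{i,k}-\theta^*\|\to\rho,\qquad R_i(\theta_{i,k}-\theta^*)\to0\qquad\forall i\in\mathcal V .$$

ii) *If C1 and C4 hold, then $\rho=0$ a.s.*

iii) *If C4 fails, there are bounded deterministic row vectors $H_{i,k}$ satisfying C1(a) with the following property. When the $v_{i,k}$ are independent standard Gaussian variables, $\rho>0$ a.s. for every $\theta^*$ and all deterministic initial estimates.*

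Thus C4 is necessary and sufficient for strong consistency over the class C1. Let $\nu(n)$ be the largest number of disjoint identifying windows in $[1,n]$.

**Corollary 3.** *Let $\epsilon_k\equiv1$. Under C1–C3, the estimates are strongly consistent if $\limsup_n\nu(n)/\sqrt{\log n}>0$. For every $f(n)=o(\sqrt{\log n})$, there is a three-agent system satisfying C1–C3, with $\nu(n)\ge f(n)$ infinitely often, for which $\rho>0$ a.s.*

**Corollary 4.** *Assume C2, and let $\mathcal G$ be a connected undirected graph with $N\ge2$. Then C4 holds for every schedule satisfying C3 with limit graph $\mathcal G$ if and only if either $\sum_k\epsilon_k/k<\infty$, or $R_i+R_j$ is positive definite for some edge $\{i,j\}$ of $\mathcal G$.*

Remark 4 of [1] considers $Q_{i,n}=o(n^{1-\alpha})$ with $\alpha+\beta\ge1$. If $\alpha+\beta>1$, we may take $\epsilon_k$ to be a small negative power of $k$, and C4 is automatic. If $\alpha+\beta=1$, Corollary 3 applies.

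## 3. Global behavior of the estimate sequence

In Sections 3 and 4 we assume C1 and C3. Set
$$A_{i,k}=H_{i,k}^TH_{i,k},\qquad \mathbf H_k=\operatorname{diag}(H_{1,k},\dots,H_{N,k}),\qquad F_k=W(k)\otimes I_M-\gamma_k\mathbf H_k^T\mathbf H_k .$$
Let $e_k$, $v_k$ and $\xi_k$ stack the vectors $e_{i,k}=\theta_{i,k}-\theta^*$, $v_{i,k}$ and $\xi_{i,k}=H_{i,k}^Tv_{i,k}$, respectively.

We have $A_{i,k}=R_i+Q_{i,k}-Q_{i,k-1}$ and $0\le\gamma_k-\gamma_{k+1}\le\gamma_k/k$. Hence C1(a) and summation by parts give, almost surely,
$$\gamma_k\|A_{i,k}\|\to0,\qquad \sup_{J\subset[a,\infty)}\frac{\big\|\sum_{k\in J}\gamma_k(A_{i,k}-R_i)\big\|}{1+\ell(J)}\xrightarrow[a\to\infty]{}0.\tag{5}$$
Also, $\sum_{k\le n}\operatorname{tr}A_{i,k}=O(n)$ and $2\beta>1$ give $\sum_k\gamma_k^2\|A_{i,k}\|<\infty$. With $U_k=\gamma_k^2E[\|\xi_k\|^2|\mathcal F_{k-1}]$, it follows that
$$\sum_kU_k<\infty,\qquad\text{and hence}\qquad\sum_k\gamma_k^2\|\xi_k\|^2<\infty\quad\text{a.s.}\tag{6}$$

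Call a time $k$ *admissible* if $\gamma_k\max_i\|A_{i,k}\|\le\eta/2$. By (5), all times from some random $k_0\ge2$ on are admissible.

**Lemma 5.** *There are deterministic probability vectors $\mu_k$, with entries at least $p=\eta^{N-1}/N$, such that $\mu_{k+1}^TW(k)=\mu_k^T$. Put $\langle x,y\rangle_k=\sum_i\mu_{i,k}x_i^Ty_i$, with norm $\|\cdot\|_k$, and*
$$D_k(x)=\gamma_k\sum_i\|H_{i,k}x_i\|^2+\sum_{(j,i)\in\mathcal E_k}\|x_i-x_j\|^2 .$$
*For admissible $k$ and every $x\in\mathbb R^{NM}$,*
$$\|(F_kx)_i\|^2\le\sum_j\omega_{ij}(k)\|x_j\|^2,\qquad \|F_kx\|_{k+1}^2\le\|x\|_k^2-\tfrac12p\eta^2D_k(x).\tag{7}$$

*Proof.* The existence of $\mu_k$ is known [6], and we recall the argument. Follow column $j$ of $\Phi(m,k)$ as $m$ grows. We maintain a set $S$, initially $\{j\}$, on which the entries are at least $\eta^{|S|-1}$. If no edge joins $S$ to its complement at the next step, the bound persists. Otherwise, by C3(a), some $i\notin S$ receives from $S$, and the bound holds for $S\cup\{i\}$. Thus every column sum is at least $\eta^{N-1}$. Take for $\mu_k^T$ the limit of $N^{-1}\mathbf 1^T\Phi(m,k)$ along a subsequence of $m$ that works for all $k$.

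Next, let $u=x_i-(2\gamma_k/\eta)A_{i,k}x_i$. Admissibility gives $\|u\|^2\le\|x_i\|^2-(2\gamma_k/\eta)\|H_{i,k}x_i\|^2$. The vector
$$(F_kx)_i=\tfrac\eta2u+\big(\omega_{ii}(k)-\tfrac\eta2\big)x_i+\sum_{j\ne i}\omega_{ij}(k)x_j$$
is a convex combination. The identity $\|\sum c_lu_l\|^2=\sum c_l\|u_l\|^2-\sum_{l<m}c_lc_m\|u_l-u_m\|^2$ for convex combinations yields
$$\|(F_kx)_i\|^2\le\sum_j\omega_{ij}(k)\|x_j\|^2-\gamma_k\|H_{i,k}x_i\|^2-\frac{\eta^2}2\sum_{j\in\mathcal N_i(k)}\|x_i-x_j\|^2 .$$
Multiplying by $\mu_{i,k+1}$ and summing over $i$ completes the proof. □

Note that $p\|x\|^2\le\|x\|_k^2\le\|x\|^2$.

**Lemma 6.** *Almost surely, the truncation numbers are bounded, and for all large $k$*
$$e_{k+1}=F_ke_k+\gamma_k\xi_k.\tag{8}$$

*Proof.* Let $\sigma_k=\max_i\sigma_{i,k}$ and $\Sigma_k=\sum_i\sigma_{i,k}$. Both are nondecreasing. If $\Sigma_{k+1}=\Sigma_k$, then no truncation occurs at step $k$, and $\sigma_{j,k}\le\sigma_{i,k}$ on every edge $(j,i)\in\mathcal E_k$. By C3(a), equality holds on every edge, and (8) follows. So it suffices to bound $\sigma_k$.

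Let $\chi_{i,k}=I_{[\sigma_{i,k}=\hat\sigma_{i,k}]}$, and write
$$\theta'_{i,k+1}-\theta^*=m_{i,k}+\gamma_k\chi_{i,k}\xi_{i,k}.$$
The quantities $m_{i,k}$, $\chi_{i,k}$ and $\sigma_k$ are $\mathcal F_{k-1}$-measurable. If $\chi_{i,k}=0$, then $m_{i,k}=-\theta^*$. Otherwise $m_{i,k}=(F_k\tilde e)_i$, where $\tilde e_j=e_{j,k}$ if $\sigma_{j,k}=\hat\sigma_{i,k}$ and $\tilde e_j=-\theta^*$ if not. For $k\ge k_0$, (7) therefore gives
$$\|m_{i,k}\|\le\|e_k\|+\|\theta^*\|,\qquad \|m_{i,k}\|^2\le\sum_j\omega_{ij}(k)\|e_{j,k}\|^2+\|\theta^*\|^2(\Sigma_{k+1}-\Sigma_k).$$
A truncation replaces the error by $-\theta^*$ and increases $\Sigma_k$. Thus
$$\|e_{k+1}\|_{k+1}^2\le\|e_k\|_k^2+2\|\theta^*\|^2(\Sigma_{k+1}-\Sigma_k)+Z_k+\gamma_k^2\|\xi_k\|^2,\tag{9}$$
where $Z_k=2\gamma_k\sum_i\mu_{i,k+1}\chi_{i,k}m_{i,k}^T\xi_{i,k}$.

By (4), $\|\theta_{i,k}\|\le\sigma_k$ for $k\ge2$, so $\|m_{i,k}\|=O(1+\sigma_k)$. By (6), the martingale differences $Z_k/(1+\sigma_k)$ have summable conditional variances, and so their series converges a.s.

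Suppose that $\sigma_k\to\infty$. Kronecker's lemma gives $\sum_{k\le n}Z_k=o(\sigma_n)$. Summing (9) and using $\Sigma_n\le N\sigma_n$, we get $\|e_n\|^2=O(\sigma_n)$. Hence $\|\theta'_{i,k+1}\|=O(\sqrt{\sigma_k})$. But $\sigma_{k+1}>\sigma_k$ requires $\|\theta'_{i,k+1}\|>\sigma_k$ for some $i$, which is impossible for large $k$. □

Let $\zeta_k^s$, $k\ge s$, be the solution of (8) with $\zeta_s^s=0$.

**Lemma 7.** *There is a deterministic sequence $s_l\to\infty$ such that $\sup_{k\ge s_l}\|\zeta_k^{s_l}\|\to0$ a.s.*

*Proof.* Fix $\delta>0$. Let $T$ be the first $k\ge s$ that is inadmissible or satisfies $\sum_{l=s}^kU_l>\delta$. Then $\{T>k\}\in\mathcal F_{k-1}$, and by (7),
$$\|\zeta^s_{k\wedge T}\|_{k\wedge T}^2+\delta-\sum_{s\le l<k\wedge T}U_l$$
is a nonnegative supermartingale with respect to $\{\mathcal F_{k-1}\}$, starting at $\delta$. The maximal inequality gives
$$P\Big(\sup_k\|\zeta_k^s\|_k^2>\sqrt\delta\Big)\le\sqrt\delta+P(T<\infty).$$
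By (5) and (6), the last term tends to zero as $s\to\infty$. Hence the supremum tends to zero in probability, and almost surely along a subsequence. □

## 4. Local properties along windows

We now fix a sample path. A *free solution* is a sequence satisfying $x_{k+1}=F_kx_k$ for $k\ge s$, where $s\ge k_0$. We normalize it so that $\|x_s\|_s\le1$. By (7),
$$\|x_k\|_k\ \text{is nonincreasing},\qquad \|x_k\|\le p^{-1/2},\qquad\sum_kD_k(x_k)<\infty.\tag{10}$$

Let $K_1,\dots,K_N$ be subspaces of $\mathbb R^M$, with orthogonal projections $P_i$, and let $K=K_1\times\dots\times K_N$. Define the *dissipation* and the *leakage* on a window $J$ by
$$\delta_J=\sum_{k\in J}D_k(x_k),\qquad\Lambda_J=\sum_{k\in J}\gamma_k\sum_i\|H_{i,k}P_i\|^2 .$$
The next estimate depends neither on the length of the window nor on the number of communications in it.

**Lemma 8.** *For every $J=[a,b]$ with $a\ge s$, there is $z\in K$, constant on each component of $\mathcal G_J$, such that*
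$$\max_{k\in J}\|x_k-z\|\le C\Delta,\qquad\Delta=d(x_a,K)+\delta_J^{1/2}+(\Lambda_J\delta_J)^{1/4}.$$
*The constant $C$ depends only on $N$, $\eta$ and $K$.*

*Proof.* For $k\in J$, let $L_k$ be the space of $z\in K$ that are constant on the components of $\mathcal G_{[a,k]}$. Put $L_{a-1}=K$. These spaces decrease, and they change at most $N-1$ times.

*Step 1: new edges.* The seminorms
$$d(y,L_k)\qquad\text{and}\qquad d(y,L_{k-1})+\Big(\sum_{(j,i)\in\mathcal E_k}\|y_i-y_j\|^2\Big)^{1/2}$$
have the same null space, and only finitely many such pairs are possible. Therefore
$$d(x_k,L_k)\le C\big(d(x_k,L_{k-1})+\delta_J^{1/2}\big),\qquad k\in J.\tag{11}$$

*Step 2: evolution between changes.* Let $z\in L_k$. Since $z_i=z_j$ whenever $\omega_{ij}(k)>0$, we have
$$\langle z,(W(k)\otimes I_M)y\rangle_{k+1}=\langle z,y\rangle_k\quad\text{for all }y,\qquad \|z\|_{k+1}=\|z\|_k .$$
Expanding the squares and using (10), we obtain
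$$\|x_{k+1}-z\|_{k+1}^2-\|x_k-z\|_k^2\le2\gamma_k\|z\|\sum_i\|H_{i,k}P_i\|\,\|H_{i,k}x_{i,k}\|.$$
If $a\le l\le m\le b$ and $z\in L_k$ for $l\le k<m$, the Cauchy–Schwarz inequality gives
$$\|x_m-z\|_m^2\le\|x_l-z\|_l^2+2\|z\|(\Lambda_J\delta_J)^{1/2}.\tag{12}$$

*Step 3: induction.* Let $a_1<\dots<a_r$ be the times $k\in(a,b]$ with $L_k\ne L_{k-1}$. Put $a_0=a$ and $a_{r+1}=b$. Let $z^q$ be the Euclidean projection of $x_{a_q}$ onto $L_{a_q}$, so that $\|z^q\|\le p^{-1/2}$.

By (11), $\|x_a-z^0\|\le C\Delta$. Suppose that $\|x_{a_q}-z^q\|\le C\Delta$. Then (12) gives $\|x_k-z^q\|\le C\Delta$ on $[a_q,a_{q+1}]$, with a larger constant. If $q<r$, (11) then gives $\|x_{a_{q+1}}-z^{q+1}\|\le C\Delta$. There are at most $N$ stages, and consecutive $z^q$ are within $C\Delta$ of each other. Hence $z=z^r$ has the required property. □

**Lemma 9.** *We have $\Phi(m,k)\to\mathbf 1\mu_k^T$ as $m\to\infty$. For every free solution there is $\rho(x)\ge0$ such that, for all $i$,*
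$$R_ix_{i,k}\to0,\qquad\|x_{i,k}\|\to\rho(x).$$

*Proof.* The first assertion is known [5, 6]. It also follows from Lemma 8 with $M=1$, $H_{i,k}=0$ and $K_i=\mathbb R$. Indeed, every $a$ begins a window with connected $\mathcal G_J$, so $d(x_a,\mathbb R\mathbf 1)\to0$, while $\mu_a^Tx_a$ is constant.

For the second assertion, take $K_i=\mathbb R^M$. Let $J$ be the shortest window starting at $a$ with $\sum_J\gamma_k\ge1$. Since $\ell(J)\le2$, (5) gives $\sum_J\gamma_kA_{i,k}\to R_i$ as $a\to\infty$. Thus $\Lambda_J$ is bounded. Since $\delta_J\to0$, Lemma 8 gives $\max_J\|x_k-x_a\|\to0$. Consequently
$$\sum_{k\in J}\gamma_k\|H_{i,k}x_{i,a}\|^2\le2\delta_J+2\Lambda_J\max_{k\in J}\|x_k-x_a\|^2\to0,$$
and so $x_{i,a}^TR_ix_{i,a}\to0$.

Finally, let $q_k\in\mathbb R^N$ have entries $\|x_{i,k}\|^2$. By (7), $q_{k+1}=W(k)q_k-g_k$ with $g_k\ge0$, and
$$p\|g_k\|_1\le\|x_k\|_k^2-\|x_{k+1}\|_{k+1}^2 .$$
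Hence $\sum_k\|g_k\|_1<\infty$, and the first assertion yields
$$\limsup_{m\to\infty}\big|q_{i,m}-\|x_k\|_k^2\big|\le\sum_{l\ge k}\|g_l\|_1 .$$
Letting $k\to\infty$ proves the claim with $\rho(x)=\lim_k\|x_k\|_k$. □

## 5. Proof of Theorem 2

### 5.1. Strong consistency

By Lemma 6, for all large $s$ we have $e_k=x_k^s+\zeta_k^s$ for $k\ge s$, where $x^s$ is the free solution starting from $e_s$. Apply Lemma 9 to $x^{s_l}$ and let $l\to\infty$, using Lemma 7. This proves i), with $\rho=\lim_l\rho(x^{s_l})$.

For ii), it is enough to show that $\rho(x)=0$ for every free solution. Suppose that $\rho(x)>0$. Apply Lemma 8 with $K_i=\ker R_i$ to the windows $J_j=[a_j,b_j]$ of C4.

Each $\mathcal G_{J_j}$ has a component $S$ with $\bigcap_{i\in S}K_i=\{0\}$, and the vector $z$ must vanish on $S$. Hence $\min_i\|x_{i,a_j}\|\le C\Delta_j$, where $\Delta_j$ is the value of $\Delta$ for $J_j$. By Lemma 9 and (10), the left side tends to $\rho(x)$, while $d(x_{a_j},K)\to0$ and $\delta_{J_j}\to0$. Therefore there is $c>0$ with
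$$\Lambda_{J_j}\delta_{J_j}\ge c\qquad\text{for all large }j.$$
The windows are disjoint, so (10) implies
$$\sum_j\frac1{1+\Lambda_{J_j}}<\infty.\tag{13}$$

On the other hand, $\|H_{i,k}P_i\|^2\le\operatorname{tr}\big(P_i(A_{i,k}-R_i)P_i\big)$, because $R_iP_i=0$. By (5), $\Lambda_{J_j}\le1+\ell(J_j)$ for large $j$. So (13) contradicts C4, and ii) is proved.

### 5.2. Schedules that violate C4

Put $t_k=\sum_{l<k}h_l$. If $t_k$ is bounded, C4 holds. When $t_k\to\infty$, define
$$J_k(r)=\{m\ge1:|t_m-t_k|\le r\},\qquad r_k=\min\{r\ge0:J_k(r)\text{ is identifying}\}.$$
By C2 and C3, $r_k$ is finite. Directly from the definitions,
$$|r_k-r_m|\le|t_k-t_m|,\qquad\ell(J_k(r))\le2r+1.\tag{14}$$

**Lemma 10.** *Assume C2, C3 and $t_k\to\infty$. Then C4 holds if and only if*
$$\sum_k\frac{h_k}{(1+r_k)^2}=\infty.\tag{15}$$
*If C4 fails, there are times $n_1<n_2<\cdots$ such that no window $[n_{j-1},n_{j+1}]$ is identifying and $\sum_j1/\ell_j<\infty$, where $\ell_j=t_{n_{j+1}}-t_{n_j}$.*

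*Proof.* Suppose first that the series in (15) converges. By (14), $r_k\to\infty$. If $J$ is identifying, then $r_k\le\ell(J)$ on $J$. So $J$ contributes at least $\ell(J)/(1+\ell(J))^2$ to the series, and the lengths of disjoint identifying windows tend to infinity. Hence C4 fails.

Conversely, suppose that C4 fails. Again $r_k\to\infty$, since otherwise there would be infinitely many disjoint identifying windows of bounded length. Consider the indices with $r_k\ge1$ in order of increasing $r_k$. Select an index if its interval $[t_k-r_k,t_k+r_k]$ is disjoint from those already selected. The selected windows $J_m(r_m)$ are disjoint and identifying, and $1+\ell(J_m(r_m))\le4r_m$. Therefore $\sum_{m\text{ selected}}1/r_m<\infty$.

For each index $k$ considered, there is a selected $m$ with $r_m\le r_k$ and $|t_k-t_m|\le2r_k$. Splitting into dyadic shells and using (14), we obtain
$$\sum_{k:\,r_k\ge1}\frac{h_k}{r_k^2}\le\sum_{m\text{ selected}}\ \sum_k\frac{h_k}{\max\{r_m,|t_k-t_m|/2\}^2}\le\sum_{m\text{ selected}}\frac{25}{r_m}<\infty .$$
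This proves the equivalence.

Now choose $n_1$ so that $r_k\ge8$ for all $k\ge n_1$. Let $n_{j+1}$ be the first $k$ with $t_k\ge t_{n_j}+r_{n_j}/4$. Then
$$\tfrac14r_{n_j}\le\ell_j\le\tfrac38r_{n_j},\qquad r_{n_{j+1}}\ge r_{n_j}-\ell_j>\ell_j .$$
Thus $\max\{\ell_{j-1},\ell_j\}<r_{n_j}$, and $[n_{j-1},n_{j+1}]$ is not identifying. Moreover, $r_k\le5\ell_j$ on $[n_j,n_{j+1})$. This interval therefore contributes at least $1/(25\ell_j)$ to the convergent series $\sum h_k/r_k^2$. □

### 5.3. Construction of the regressors

Assume that C4 fails, and take the times $n_j$ from Lemma 10.

*Step 1: directions on which neighbors agree.* For each component $S$ of $\mathcal G_{[n_{j-1},n_{j+1}]}$, the space $\bigcap_{i\in S}\ker R_i$ is nonzero. Choose in it a unit vector whose first nonzero coordinate is positive, and call this vector $w_i^j$ for all $i\in S$. The sign convention ensures that $w_i^j\ne-w_i^{j+1}$. The shorter great-circle arc between these two vectors is thus well defined, and it lies in $\ker R_i$.

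Call $k$ *active* if it is a multiple of $M+1$. Let $\lambda_j$ be the sum of $h_k$ over the active $k\in[n_j,n_{j+1})$. Since $h_k\le1$ is nonincreasing, $\ell_j\le(M+1)\lambda_j+M$. After discarding finitely many $j$, we can therefore choose positive $\kappa_j\to\infty$ with
$$\sum_j\kappa_j/\lambda_j<\infty,\qquad\kappa_j/\lambda_j^2\le1/2 .$$

Let $y_{i,n_j}=w_i^j$. At an active $k\in[n_j,n_{j+1})$, obtain $y_{i,k+1}$ from $y_{i,k}$ by advancing the fraction $h_k/\lambda_j$ of the arc from $w_i^j$ to $w_i^{j+1}$. At other times, set $y_{i,k+1}=y_{i,k}$. If agents $i$ and $l$ are neighbors at a time $k\in[n_j,n_{j+1})$, then $w_i^j=w_l^j$ and $w_i^{j+1}=w_l^{j+1}$. Hence
$$(W(k)\otimes I_M)y_k=y_k,\quad R_iy_{i,k}=0,\quad\|y_{i,k}\|=1,\quad\|y_{i,k+1}-y_{i,k}\|\le\pi h_k/\lambda_j.\tag{16}$$

*Step 2: regressors that produce this motion.* If $k\equiv m\pmod{M+1}$ with $1\le m\le M$, let $H_{i,k}$ be $\sqrt{M+1}$ times the $m$-th row of $R_i^{1/2}$, and put $\tau_k=0$. At an active $k\in[n_j,n_{j+1})$, put
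$$\tau_k=\frac{h_k\kappa_j}{\lambda_j^2},\qquad u=y_{i,k}-(1-\tau_k)y_{i,k+1},\qquad H_{i,k}=\frac{u^T}{(\gamma_k\,u^Ty_{i,k})^{1/2}} .$$
At the finitely many earlier active times, set $H_{i,k}=0$.

Since the $y_{i,k}$ are unit vectors,
$$u^Ty_{i,k}\ge\tau_k>0,\qquad\|u\|^2=\tau_k^2+(1-\tau_k)\|y_{i,k+1}-y_{i,k}\|^2 .$$
At active times we thus have $\gamma_kA_{i,k}y_{i,k}=u$, and by (16),
$$\gamma_k\|A_{i,k}\|=\frac{\|u\|^2}{u^Ty_{i,k}}\le h_k\Big(\frac{\kappa_j}{\lambda_j^2}+\frac{\pi^2}{\kappa_j}\Big)=o(h_k).$$
So $\|A_{i,k}\|=o(k^{\beta-1}\epsilon_k)$ at active times, and the regressors are bounded. The inactive times in each period contribute exactly $(M+1)R_i$.

The assumptions on $\beta$ and $\epsilon_k$ give $\sum_{k\le n}k^{\beta-1}\epsilon_k=O(n^\beta\epsilon_n)$ and $n^\beta\epsilon_n\to\infty$. Hence C1(a) holds.

Finally, $F_ky_k=(1-\tau_k)y_{k+1}$ for all large $k$, and $\sum_k\tau_k=\sum_j\kappa_j/\lambda_j<\infty$. For large $s$, the sequence $y_k\prod_{s\le l<k}(1-\tau_l)$ is therefore a free solution that does not tend to zero.

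### 5.4. Failure with probability one

The matrices $F_k$ are now deterministic. For $k\ge k_0$, define the seminorm
$$\varphi_k(y)=\lim_{m\to\infty}\|F_{m-1}\cdots F_ky\|_m .$$
It satisfies $\varphi_k(y)\le\|y\|$ and $\varphi_{k+1}(F_ky)=\varphi_k(y)$. By Section 5.3, $\varphi_k\not\equiv0$ for all large $k$.

We claim that $\varphi_{k+1}$ does not vanish identically on the range of $\mathbf H_k^T$ for infinitely many $k$. Otherwise, for all large $k$,
$$\varphi_{k+1}\big((W(k)\otimes I_M)y\big)=\varphi_k(y)\quad\text{for all }y.$$
Then $\psi(c)=\varphi_k(\mathbf 1\otimes c)$ is a seminorm on $\mathbb R^M$ that does not depend on $k$. Since $\Phi(m,k)\to\mathbf 1\mu_k^T$, we get $\varphi_k(y)=\psi(\sum_i\mu_{i,k}y_i)$. Thus $\psi$ vanishes on the range of $H_{i,k}^T$ for all $i$ and all large $k$. These ranges span $\mathbb R^M$ by C1(a) and C2. So $\varphi_k\equiv0$, a contradiction.

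Let $\Omega_s$ be the event that (8) holds for all $k\ge s$ and $e_k\to0$. These events increase with $s$. By Lemma 6, their union is $\{\rho=0\}$ up to a null set. Take $s$ from the infinite set in the claim. On $\Omega_s$,
$$F_{k-1}\cdots F_{s+1}\big(F_se_s+\gamma_s\mathbf H_s^Tv_s\big)+\zeta_k^{s+1}\to0.\tag{17}$$
Both $e_s$ and $\zeta^{s+1}$ are functions of the noise vectors other than $v_s$. Condition on those vectors. Any two values of $v_s$ that satisfy (17) differ by an element of the proper subspace $\{w:\varphi_{s+1}(\mathbf H_s^Tw)=0\}$. Since $v_s$ has a density, $P(\Omega_s)=0$. Hence $P(\rho=0)=0$, which proves iii). □

**Remark 11.** The derivation of (13) did not use C4. So, under C1–C3, $H_{i,k}P_i=0$ for all $i,k$ already implies consistency, where $P_i$ projects onto $\ker R_i$. This covers stationary ergodic regressors with finite second moments and $\beta=1$, because then $E[P_iA_{i,k}P_i]=P_iR_iP_i=0$. It also shows that the system of Section 5.3 becomes consistent if the agents discard their observations at the active times.

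## 6. An example and proofs of the corollaries

**Example 12.** Let $N=M=3$, and let $R_i$ project onto the $i$-th coordinate axis. At times $n_1<n_2<\cdots$, the pairs $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ take turns to average with weights $1/2$. At all other times $W(k)=I_3$.

A window is identifying exactly when it contains two consecutive $n_j$. Disjoint identifying windows thus contain distinct gaps $[n_j,n_{j+1}]$, and the gaps whose indices have a given parity are disjoint. Therefore
$$\text{C4}\iff\sum_j\frac1{1+\ell([n_j,n_{j+1}])}=\infty.\tag{18}$$

Take $\beta=1$, so that C1(a) says that the time averages converge at the rate $o(\epsilon_n)$. Evaluating (18) for $\kappa\ge1$ gives the following exact ranges.

| Rate of the time averages | Times $n_j$ | Consistent for all regressors iff |
|---|---|---|
| $o(1)$ | $\lceil\exp(j^\kappa)\rceil$ | $\kappa\le2$ |
| $o((\log n)^{-a})$, $0<a<1$ | $\lceil\exp(j^\kappa)\rceil$ | $\kappa\le2/(1-a)$ |
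| $o(1/\log n)$ | $\lceil\exp\exp(j^\kappa)\rceil$ | $\kappa\le2$ |
| $o((\log n)^{-a})$, $a>1$ | arbitrary | always |

*Proof of Corollary 3.* Let $J_1,J_2,\dots$ be consecutive shortest identifying windows, starting at time $1$. Exactly $\nu(n)$ of them lie in $[1,n]$. For fixed $m$ and large $n$, the Cauchy–Schwarz inequality gives
$$\sum_{m<j\le\nu(n)}\frac1{1+\ell(J_j)}\ge\frac{(\nu(n)-m)^2}{\nu(n)+1+\log n}.$$
If $\nu(n)\ge c\sqrt{\log n}$ infinitely often, every tail of the series is at least $c^2$. So C4 holds.

For the second assertion, build the schedule of Example 12 in stages $q=1,2,\dots$. Stage $q$ consists of $2m_q$ gaps with $n_{j+1}=\lceil n_j\exp(4^qm_q)\rceil$. The series in (18) is at most $2\sum_q4^{-q}$, so C4 fails. If $m_q$ is chosen large enough, the last time $n$ of stage $q$ satisfies $\log n\le4^{q+1}m_q^2$, and
$$\nu(n)\ge m_q\ge2^{-q-1}\sqrt{\log n}\ge f(n).$$
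Now apply Theorem 2 iii). □

*Proof of Corollary 4.* Either condition gives infinitely many disjoint identifying windows of bounded length $\ell$, and hence C4.

Suppose that both conditions fail. Activate the edges of $\mathcal G$ cyclically, one at a time and with weights $1/2$, at times $n_j$ with $\ell([n_j,n_{j+1}])\ge j^2$. Every identifying window contains two consecutive $n_j$. The series in C4 is then at most $\sum_jj^{-2}$ for every choice of disjoint windows. □

## 7. Concluding remarks

For regressors specified only through their time averages, and for cut-balanced graphs with weights bounded below, C4 is the exact requirement that algorithm (2)–(4) places on the communication schedule. It depends on the matrices $R_i$ only through which groups of agents can identify the parameter together. The obstruction belongs to the recursion, since the pooled data still satisfy C2.

We have not determined the rate of convergence near the threshold. The corresponding test for graphs without cut-balance also remains open.

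## References

[1] J. Lei and H. F. Chen, *Distributed estimation for parameter in heterogeneous linear time-varying models with observations at network sensors.* Commun. Inf. Syst., **15**(4): 423–451, 2015.

[2] P. Bianchi, G. Fort and W. Hachem, *Performance of a distributed stochastic approximation algorithm.* IEEE Trans. Inf. Theory, **59**(11): 7405–7418, 2013.

[3] A. K. Sahu, D. Jakovetić and S. Kar, *Communication optimality trade-offs for distributed estimation.* arXiv:1801.04050, 2018.

[4] X. He, Y. Xing, J. Wu and K. H. Johansson, *Event-triggered distributed estimation with decaying communication rate.* arXiv:2103.06035, 2021.

[5] J. M. Hendrickx and J. N. Tsitsiklis, *Convergence of type-symmetric and cut-balanced consensus seeking systems.* IEEE Trans. Autom. Control, **58**(1): 214–218, 2013.

[6] B. Touri and A. Nedić, *Product of random stochastic matrices.* IEEE Trans. Autom. Control, **59**(2): 437–448, 2014.

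[7] A. V. Proskurnikov, G. Calafiore and M. Cao, *Recurrent averaging inequalities in multi-agent control and social dynamics modeling.* arXiv:1910.14465, 2019.

[8] E. Kopecká and V. Müller, *A product of three projections.* Studia Math., **223**(2): 175–186, 2014.

[9] N. Barabanov and R. Ortega, *On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting.* Systems Control Lett., **109**: 24–29, 2017.

[10] Z. Liu and C. Li, *When adaptive diffusion algorithm converges to true parameter?* arXiv:1810.00294, 2018.
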